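# The Kang–Ulukus Outer Bound Can Beat the Wagner–Anantharam Bound by a Factor Approaching 3/2, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-encoder rate-distortion problems with finite alphabets and a separate distortion measure for each source. Kang and Ulukus gave an $n$-letter outer bound for these problems and a single-letter spectral relaxation of it. We construct sources, on large alphabets, for which the spectral bound gives the minimum sum rate asymptotically, while the Tung–Housewright and Wagner–Anantharam bounds give only two thirds of it. The factor $3/2$ is optimal: the closure of the $n$-letter bound always contains the Tung–Housewright region dilated by $3/2$. Hence no other necessary condition for the $n$-letter Markov chain can gain more within the same rate expressions. We also show that the spectral relaxation can lose a factor approaching $3/2$, and that the worst-case ratio of the true sum rate to the $n$-letter bound is $2$.

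## I. The Multi-Terminal Problem and Its Outer Bounds

The classical outer bound for distributed lossy compression is due to Tung [1] and Housewright [2]. Kang and Ulukus [3], [4] refined it by limiting the correlation between the auxiliary variables. Wagner and Anantharam [5] refined it by introducing a remote source. The second refinement underlies the recent exact results of Chen, Sun and Xu [6], [7].

The comparisons in [3], [4] rest on inclusions between sets of test channels, and the comparison with [5] omits the remote source. To our knowledge, it has remained unknown whether the Kang–Ulukus bounds exclude any rate pair allowed by the full bound of [5]. We show that they do, and we determine the largest sum-rate gap in each direction.

Let $(U,V)$ be a memoryless source pair. Encoder 1 observes $U^n$, encoder 2 observes $V^n$, and they communicate with one decoder at rates $\mathbf R=(R_1,R_2)$. The distortion measures $d_1(u,\hat u)$ and $d_2(v,\hat v)$ are finite and nonnegative. We write $\mathcal R(\mathbf D)$ for the set of rate pairs achievable at expected distortions $\mathbf D=(D_1,D_2)$, with arbitrarily small slack in rates and distortions. All alphabets are finite, no bound is placed on the sizes of auxiliary alphabets, and logarithms are to base 2.

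The maximal correlation $\rho(X;Y)$ is defined by
$$\rho^2(X;Y)=\sup E\big[(E[g(Y)|X])^2\big],$$
where $g(Y)$ has zero mean and variance at most one. It equals the singular value $\lambda_2(\tilde P_{XY})$ of [3]. It is symmetric and does not increase under local processing. For a product of independent pairs it equals the largest of the individual values [8].

Let $\mathcal S$ be a set of channels $p(x_1,x_2|u,v)$. Consider all $(\mathbf R,\mathbf D)$ for which there are a variable $Q$ independent of $(U,V)$, channels $p_q\in\mathcal S$, and functions $\hat U,\hat V$ of $(X_1,X_2,Q)$ such that
$$
\begin{aligned}
R_1&\ge I(U,V;X_1|X_2,Q),\\
R_2&\ge I(U,V;X_2|X_1,Q),\\
R_1+R_2&\ge I(U,V;X_1,X_2|Q),
\end{aligned}\tag{1}
$$
$$Ed_1(U,\hat U)\le D_1,\qquad Ed_2(V,\hat V)\le D_2.\tag{2}$$
We let $\mathcal F(\mathcal S,\mathbf D)$ be the section at $\mathbf D$ of the closure of this convex set. The closure accounts for the slack in the definition of achievability. Four sets of channels will be used.

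- $\mathcal S_{\rm TH}$ consists of the channels with $X_1\to U\to V$ and $U\to V\to X_2$.
- $\mathcal S_{\rm sp}$ (spectral) consists of the channels in $\mathcal S_{\rm TH}$ with $\rho(X_1;X_2)\le\rho(U;V)$. The same inequality must hold when the law of $(X_1,X_2)$ is conditioned on any value of $U$, of $V$, or of $(U,V)$.
- $\mathcal S_{\rm ml}$ (multi-letter) consists of the channels $p(x_1,x_2|u_1,v_1)$ that arise from $X_1\to U^n\to V^n\to X_2$ for some $n$.
- $\mathcal S_{\rm cr}$ (common randomness) consists of the channels $\sum_w p(w)p(x_1|u,w)p(x_2|v,w)$.

Write $\mathcal R_*=\mathcal F(\mathcal S_*,\mathbf D)$. In [3], the first three regions are called $\mathcal R_{out,1}$, $\mathcal R_{out,1\cap3}$ and $\mathcal R_{out,2}$, respectively.

**Theorem 1 ([1]–[4]).** $\mathcal R\subseteq\mathcal R_{\rm ml}\subseteq\mathcal R_{\rm sp}\subseteq\mathcal R_{\rm TH}$, and $\mathcal R_{\rm ml}\subseteq\mathcal R_{\rm cr}\subseteq\mathcal R_{\rm TH}$.

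The Wagner–Anantharam region $\mathcal R_{\rm WA}$ is also a section of a closure. It requires that for every $S$ with $U\to S\to V$, there be a law
$$p(s,u,v)\,p(w,q)\,p(x_1|u,w,q)\,p(x_2|v,w,q)$$
and functions $\hat U,\hat V$ of $(X_1,X_2,Q)$ satisfying (2) and
$$
\begin{aligned}
R_1&\ge I(S;X_1|X_2,Q)+I(U;X_1|S,W,Q),\\
R_2&\ge I(S;X_2|X_1,Q)+I(V;X_2|S,W,Q),\\
R_1+R_2&\ge I(S;X_1,X_2|Q)+I(U;X_1|S,W,Q)+I(V;X_2|S,W,Q).
\end{aligned}\tag{3}
$$

**Theorem 2 ([5]).** $\mathcal R\subseteq\mathcal R_{\rm WA}\subseteq\mathcal R_{\rm TH}$.

We denote the minimum of $R_1+R_2$ over $\mathcal R$ by $s$, and the minimum over $\mathcal R_*$ by $s_*$. Section II proves that $s_{\rm ml}\le\frac32s_{\rm TH}$. Sections III–V construct extremal sources, and Theorem 7 collects the resulting worst-case ratios.

## II. A Limit on the $n$-Letter Bound

The rates in (1) do not charge for information about source samples other than the first. These samples can therefore serve as keys, although the two encoders' keys agree only occasionally. Imperfectly shared randomness has been used for simultaneous messages in [9].

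**Lemma 1.** Let $U$ and $V$ be dependent, and let $\mathcal K$ be a finite set. For some $\gamma>0$, the encoders can locally generate, from finitely many source samples, a pair in $\mathcal K^2$ with the following mixture law. With weight $\gamma$ the two keys are equal and uniform. With weight $1-\gamma$ they are independent and uniform.

*Proof.* Choose centered indicators $f(U)$ and $g(V)$ with $c=Ef(U)g(V)>0$. Take $\ell=|\mathcal K|$ samples indexed by $\mathcal K$, and let $\bar f,\bar g$ be the sample means. Encoder 1 outputs $a$ with probability $\frac1\ell[1+\frac12(f(U_a)-\bar f)]$. Encoder 2 outputs $b$ with probability $\frac1\ell[1+\frac12(g(V_b)-\bar g)]$. The joint law is
$$\frac1{\ell^2}\Big[1+\frac c4\Big(\mathbf 1\{a=b\}-\frac1\ell\Big)\Big],$$
which is the stated mixture with $\gamma=c/(4\ell)$. ∎

Next we run the private simultaneous messages protocol of Feige, Kilian and Naor [10] with these keys.

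**Theorem 3.** If $\mathbf R=(R_1,R_2)\in\mathcal R_{\rm TH}(\mathbf D)$, then $\mathcal R_{\rm ml}(\mathbf D)$ contains
$$(R_1,R_1+R_2),\qquad(R_1+R_2,R_2),\qquad\tfrac32\mathbf R.$$

*Proof.* Since closures are taken, we may assume that (1) and (2) hold exactly. Replacing $X_i$ by $(X_i,Q)$, we may also assume that $Q$ is constant.

If $U$ and $V$ are independent, then
$$R_1\ge I(U,V;X_1,X_2)-I(V;X_2)\ge I(U;X_1,X_2|V)\ge I(U;\hat U).$$
Likewise $R_2\ge I(V;\hat V)$. Separate coding then achieves $\mathbf R$, and the claim follows from Theorem 1.

Suppose that $U$ and $V$ are dependent. Identify $\mathcal U$ and $\mathcal X_1$ with cyclic groups. Encoder 2 draws $X_2$ from $p(x_2|V)$. For each $u\in\mathcal U$ it also draws $\omega(u)$ from $p(x_1|u,V,X_2)$, choosing arbitrarily where this is undefined. Because $U\to V\to X_2$, setting $X_1=\omega(U)$ reproduces the original law of $(U,V,X_1,X_2)$.

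Apply Lemma 1 to further source samples, with $\mathcal K=\mathcal U\times\mathcal X_1^{\mathcal U}$. Call the two keys $(r,\kappa)$ and $(r',\kappa')$. Encoder 1 outputs
$$(i,z)=(U+r,\ \kappa_{U+r}),$$
and encoder 2 outputs the table
$$\tau_l=\omega(l-r')+\kappa'_l,\qquad l\in\mathcal U.$$

Condition on $(U,V,X_2,\omega)$. In the equal-key component of the mixture, $(i,\tau)$ is uniform and $z=\tau_i-X_1$. In the independent component, $(i,z,\tau)$ is uniform. Thus the law of the outputs depends only on $X_1$. Moreover, $X_1$ is the unique most likely value of $\tau_i-z$, by the margin $\gamma$.

Repeat this with fresh keys and the same $\omega$. Let $Y_1$ consist of the outputs of encoder 1. Let $Y_2$ consist of $X_2$ and the outputs of encoder 2. This channel belongs to $\mathcal S_{\rm ml}$, and $(U,V)\to(X_1,X_2)\to(Y_1,Y_2)$. Hence
$$
\begin{aligned}
I(U,V;Y_2|Y_1)&\le I(U,V;Y_1,Y_2)\le I(U,V;X_1,X_2)\le R_1+R_2,\\
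I(U,V;Y_1|Y_2)&\le I(U,V;X_1,X_2)-I(U,V;X_2)\le R_1.
\end{aligned}
$$
A plurality vote recovers $X_1$ with error probability tending to zero as the number of repetitions grows. Therefore $(R_1,R_1+R_2)\in\mathcal R_{\rm ml}(\mathbf D)$. The second point follows by symmetry.

For $\mathbf R\ne\mathbf 0$, average the two points with weights proportional to $R_2^2$ and $R_1^2$. The result is
$$\Big(1+\frac{R_1R_2}{R_1^2+R_2^2}\Big)\mathbf R\le\frac32\mathbf R.\qquad∎$$

Any necessary condition for the $n$-letter Markov chain defines a set $\mathcal S\supseteq\mathcal S_{\rm ml}$. By Theorem 3, the resulting bound $\mathcal F(\mathcal S,\mathbf D)$ always contains $\frac32\mathcal R_{\rm TH}(\mathbf D)$.

## III. Sources That Approach the Limit

Let $m\ge4$ be a power of two, let $k=m^2$, and let $\mathbb F$ be the field with $m^3$ elements, which has characteristic two. Let $\mathcal A$ be either $\mathbb F^k$ or the set of constant vectors in $\mathbb F^k$. The second choice is needed in Section IV. Draw the following independently and uniformly:

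- a vector $C\in\mathbb F^k$, elements $\alpha,\beta\in\mathbb F$, and an index $J\in\{1,\dots,k\}$;
- an entry $N(x)\in\{0,1\}^m$ for every $x\in\mathcal A$;
- an entry $M(j,t)\in\{0,1\}^m$ for every $j\in\{1,\dots,k\}$ and $t\in\mathbb F$.

Write $M_j=M(j,\cdot)$ for row $j$ of $M$. We regard $\Theta=(N,M)$ as one table, whose *addresses* are the vectors $x$ and the pairs $(j,t)$. Put $C'_j=C_j+\beta\alpha^{j-1}$, with $0^0=1$. The sources are
$$U=(C,N,M),\qquad V=(C',J,M_J).$$

The reconstructions have the forms $\hat u=(x,\nu,j,t,\mu)$ and $\hat v=(j',t',\mu')$. Both distortion measures take values in $\{0,1\}$, with
$$
\begin{aligned}
d_1(U,\hat u)=0&\iff \nu=N(x),\quad\mu=M(j,t),\quad t=x_j+C_j,\\
d_2(V,\hat v)=0&\iff j'=J,\quad\mu'=M(J,t').
\end{aligned}
$$
We take $\mathbf D=\mathbf 0$.

Encoder 1 can send $\hat u_0(U)=(0,N(0),1,C_1,M(1,C_1))$, and encoder 2 can send $(J,0,M(J,0))$. Therefore
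$$s\le3m+5\log m.\tag{4}$$
This code describes three table entries. Two would suffice if both reconstructions named the same entry of $M$, which requires $t'=x_J+C_J$. However, encoder 1 does not know $J$, and encoder 2 does not know $C_J$.

**Lemma 2.** $\rho(C;C')\le1/m$ and $\rho(U;V)\le1/m$.

*Proof.* The noise $C+C'$ is the small-bias construction of [11]. Since $C$ is uniform, the singular values for $(C,C')$ are the absolute values of the Fourier coefficients of the noise. For nonzero $y\in\mathbb F^k$, averaging first over $\beta$ gives
$$E(-1)^{\operatorname{Tr}(\beta\sum_jy_j\alpha^{j-1})}=\Pr\Big(\sum_jy_j\alpha^{j-1}=0\Big)\le\frac{k-1}{m^3}<\frac1m.$$
For zero-mean $g(\Theta)$, the variables $E[g|M_j]$ are orthogonal projections of $g$ onto mutually orthogonal subspaces. Hence
$$E\big[(E[g|J,M_J])^2\big]=\frac1k\sum_jE\big[(E[g|M_j])^2\big]\le\frac{Eg^2}{m^2}.$$
The source is the product of the independent pairs $(C,C')$ and $(\Theta,(J,M_J))$, so the claim follows. ∎

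We now describe a test channel that uses only two entries. Let $\xi$ be uniform on $\mathcal A$ and independent of the source, and set
$$T=\xi_J+C_J,\qquad X_1=(\xi,N(\xi)),\qquad X_2=(J,T,M(J,T)).\tag{5}$$
The reconstructions $\hat U=(X_1,X_2)$ and $\hat V=X_2$ have zero distortion. Each of $\xi$ and $T$ is uniform given $(U,V)$, so the channel lies in $\mathcal S_{\rm TH}$.

The five components of $(X_1,X_2)$ are independent and uniform, and $H(X_1,X_2|U,V)=\log|\mathcal A|$. It follows that
$$
\begin{aligned}
I(U,V;X_1|X_2)&=m+3\log m,\\
I(U,V;X_2|X_1)&=m+5\log m,\\
I(U,V;X_1,X_2)&=2m+5\log m.
\end{aligned}\tag{6}
$$
For $\mathcal A=\mathbb F^k$, no choice of remote source adds much to these rates.

**Lemma 3.** If $\mathcal A=\mathbb F^k$, then $(m+9\log m,\ m+11\log m)\in\mathcal R_{\rm WA}(\mathbf 0)$.

*Proof.* The vector $W=\xi+C$ is uniform and independent of the source. In (5), $X_1$ is a function of $(U,W)$, and $X_2$ is a function of $(V,W)$ because $T=W_J$. Take $Q$ constant.

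Fix any $S$ with $U\to S\to V$. Given $(S,W)$, the pairs $(U,X_1)$ and $(V,X_2)$ are independent. Hence
$$I(U;X_1|S,W)=I(U,V;X_1|S,W,X_2)\le I(U,V;X_1|S,X_2)+\Delta,$$
where $\Delta=I(U,V;W|S,X_1,X_2)$. The symmetric inequality holds as well, and
$$I(U;X_1|S,W)+I(V;X_2|S,W)=I(U,V;X_1,X_2|S,W)\le I(U,V;X_1,X_2|S)+\Delta.$$
Since $S\to(U,V)\to(X_1,X_2)$, each right side of (3) exceeds the corresponding quantity in (6) by at most $\Delta$. Finally,
$$\Delta\le H(W|S,X_1)\overset{1)}{\le}H(C|S)\overset{2)}{=}H(C|S,V)\le H(C|C')\overset{3)}{\le}6\log m,$$
where

1. holds because $W=\xi+C$ and $X_1$ contains $\xi$;
2. holds because $U\to S\to V$;
3. holds because $C$ is determined by $(C',\alpha,\beta)$. ∎

For the lower bound, we extract from each auxiliary variable a short list of the entries that it reveals. The tool is the density-restoring partition of Göös, Pitassi and Watson [12], stated here in terms of mutual information.

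**Lemma 4.** Let $\Theta$ be any finite table of independent uniform $m$-bit entries, let $Y$ be a random variable, and let $0<\delta<1$. There is a function $Z$ of $(Y,\Theta)$ that determines both $Y$ and a set $L$ of addresses, such that
$$E|L|\le\frac{I(\Theta;Y)+2}{\delta m}$$
and, for every set $\Gamma$ of addresses and every value $\theta$,
$$\Pr(\Theta_\Gamma=\theta\,|\,Z)\le2^{-(1-\delta)m|\Gamma\setminus L|}.\tag{7}$$

*Proof.* Fix $y$. Let $\pi$ be the law of $\Theta$ given $Y=y$, and let $\Omega_1$ be its support. While $\Omega_r$ is nonempty, choose an inclusion-maximal set $L_r$ for which some $\theta_r$ satisfies
$$\pi(\Theta_{L_r}=\theta_r\,|\,\Omega_r)\ge2^{-(1-\delta)m|L_r|}.$$
The empty set qualifies, so $L_r$ exists. Put $\Pi_r=\Omega_r\cap\{\Theta_{L_r}=\theta_r\}$ and $\Omega_{r+1}=\Omega_r\setminus\Pi_r$. On $\Pi_r$, define $Z=(y,r)$ and $L=L_r$. A violation of (7) would allow $L_r$ to be enlarged to $L_r\cup\Gamma$, so (7) holds.

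The uniform measure of $\Pi_r$ is at most $2^{-m|L_r|}$. By the log-sum inequality,
$$D(\pi\|{\rm unif})\ge\sum_r\pi(\Pi_r)\big[\delta m|L_r|+\log\pi(\Omega_r)\big].$$
Since $\pi(\Pi_r)=\pi(\Omega_r)-\pi(\Omega_{r+1})$, we have
$$\sum_r\pi(\Pi_r)\log\pi(\Omega_r)\ge\int_0^1\log a\,da>-2.$$
Averaging over $y$ gives the bound on $E|L|$. ∎

We also use a form of Fano's inequality. Suppose that sets $\mathcal E_{y,z}$ satisfy $\Pr(\Theta\in\mathcal E_{y,z}|Z=z)\le2^{-h(y,z)}$ for all $y,z$. Then
$$I(\Theta;Y|Z)\ge E\big[h(Y,Z)\,\mathbf 1\{\Theta\in\mathcal E_{Y,Z}\}\big]-1.\tag{8}$$
To see this, apply data processing to $D(p_{\Theta|y,z}\|p_{\Theta|z})$ and use the binary divergence bound $d(a\|b)\ge a\log(1/b)-1$.

From now on, $\delta=m^{-1/6}$ and $K=m^{1/3}$. For $A\subseteq\mathcal A$, write
$$A^*=\{x_J+C_J:x\in A\}.$$
The next lemma shows that a sum rate well below $3m$ forces two short lists to intersect with substantial probability.

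**Lemma 5.** For either choice of $\mathcal A$, suppose that $p_q\in\mathcal S_{\rm TH}$ for all $q$, that $I(U,V;X_1,X_2|Q)\le3m$, and that $Ed_1+Ed_2\le\epsilon$. Then there are a set $A\subseteq\mathcal A$ determined by $(X_1,Q,\Theta)$ and a set $B\subseteq\mathbb F$ determined by $(X_2,Q,V)$, both of size at most $K$, such that (1) implies
$$R_1+R_2\ge3m\big(1-\epsilon-10\delta-E|A^*\cap B|\big)-2.\tag{9}$$

*Proof.* Put $Y_i=(X_i,Q)$, so that $Y_1\to U\to V$ and $U\to V\to Y_2$. Apply Lemma 4 to the table $\Theta$ and the variable $Y_1$, obtaining $(Z_1,L_1)$. Apply it to the table $M_J$ and the variable $(Y_2,J)$, obtaining $(Z_2,L_2)$. We regard $L_2$ as a set of addresses in row $J$.

Both $I(\Theta;Y_1)$ and $I(M_J;Y_2,J)=I(M_J;Y_2|J)$ are at most $3m$. Hence $E|L_i|\le4/\delta$. Given $(V,Y_2)$, the entries of $\Theta$ outside row $J$ are independent and uniform. Thus (7) holds on the whole table $\Theta$ for $(Z_2,L_2)$ as well as for $(Z_1,L_1)$.

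Let $\Gamma=\{x,(j,t),(j',t')\}$ be the set of addresses named by the reconstructions. Let $\mathcal G$ be the event that both distortions vanish. On $\mathcal G$, the reconstructions give $\Theta_\Gamma$ correctly. Since $Z_2$ is a function of $(Y_2,V)$ that determines $Y_2$, (7) and (8) yield
$$R_1\ge I(U,V;Y_1|Y_2)\ge I(\Theta;Y_1|Z_2)\ge(1-\delta)m\,E\big[\mathbf 1_{\mathcal G}|\Gamma\setminus L_2|\big]-1.$$
The same argument bounds $R_2$ in terms of $L_1$. Adding the two bounds,
$$R_1+R_2\ge(1-\delta)m\,E\big[\mathbf 1_{\mathcal G}\big(|\Gamma\setminus L_1|+|\Gamma\setminus L_2|\big)\big]-2.\tag{10}$$

Set $A=L_1\cap\mathcal A$ if $|L_1|\le K$, and $A=\emptyset$ otherwise. Set $B=\{t:(J,t)\in L_2\}$ if $|L_2|\le K$, and $B=\emptyset$ otherwise. We discard four events.

1. $\mathcal G$ fails. This has probability at most $\epsilon$.
2. One of $L_1,L_2$ has more than $K$ elements. By Markov's inequality, this has probability at most $8/(\delta K)=8\delta$.
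3. $L_1$ meets row $J$. Since $J$ is independent of $(U,Y_1)$, this has probability at most $4/(\delta k)\le\delta$.
4. $A^*$ meets $B$. This has probability at most $E|A^*\cap B|$.

Outside these events, $j'=J$, $x\notin L_2$ and $(J,t')\notin L_1$. These facts contribute two to $|\Gamma\setminus L_1|+|\Gamma\setminus L_2|$. There is always a third contribution:

- If $(j,t)\ne(J,t')$, then $(j,t)$ is a third address. It lies outside $L_1$ when $j=J$, and outside $L_2$ when $j\ne J$.
- If $(j,t)=(J,t')$, then $t'=x_J+C_J$. Since $A^*\cap B=\emptyset$, either $x\notin L_1$ or $(J,t')\notin L_2$.

Substituting into (10) gives (9). ∎

To bound the intersection, let $A'$ and $B$ be any random subsets of $\mathbb F$ of size at most $K$. The covariance of $\mathbf 1\{t\in A'\}$ and $\mathbf 1\{t\in B\}$ is at most $\rho(A';B)\sqrt{\Pr(t\in A')\Pr(t\in B)}$. Summing over $t$ and applying Cauchy–Schwarz gives
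$$E|A'\cap B|\le\sum_t\Pr(t\in A')\Pr(t\in B)+K\rho(A';B).\tag{11}$$

**Lemma 6.** Let $W$ be independent of $(U,V)$. Let $A\subseteq\mathcal A$ and $B\subseteq\mathbb F$ be random sets of size at most $K$ with
$$p(a,b|u,v,w)=p(a|u,w)\,p(b|v,w),\qquad I(C;A|W,\Theta)\le3m.$$
Then $E|A^*\cap B|\le\frac52\delta$.

*Proof.* The variable $G=(W,\Theta,J)$ is independent of $(C,C')$. Given $G$, we have $A^*\to C\to C'\to B$. By Lemma 2 and (11),
$$E\big[|A^*\cap B|\,\big|\,G\big]\le K\max_t\Pr(t\in A^*|G)+K/m.$$

Let $\tau(G)$ be the total variation distance, given $G$, between the law of $(A,C_J)$ and the product of its marginals. Given $G$, the symbol $C_J$ is uniform. The event $t\in A^*$ says that $C_J$ lies in $\{t+x_J:x\in A\}$, a set of size at most $K$. Hence, for every $t$,
$$\Pr(t\in A^*|G)\le K/m^3+\tau(G).$$

The index $J$ is independent of $(A,C,W,\Theta)$, and the coordinates of $C$ are independent given $(W,\Theta)$. Therefore
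$$I(C_J;A|G)=\frac1k\sum_jI(C_j;A|W,\Theta)\le\frac{I(C;A|W,\Theta)}k\le\frac3m.$$
The inequalities of Pinsker and Jensen give $E\tau(G)\le\sqrt{3/m}$. For $m\ge4$, we conclude that
$$E|A^*\cap B|\le K\Big(\frac K{m^3}+\sqrt{\frac3m}+\frac1m\Big)\le\frac52\cdot\frac K{\sqrt m}=\frac52\delta.\qquad∎$$

Combining these lemmas separates the spectral bound from the Wagner–Anantharam bound for all large $m$.

**Theorem 4.** For the source with $\mathcal A=\mathbb F^k$, at $\mathbf D=\mathbf 0$,
$$s_{\rm TH}\le s_{\rm WA}\le2m+20\log m,$$
whereas
$$3m-40m^{5/6}\le s_{\rm sp}\le s\le3m+5\log m.$$

*Proof.* The upper bounds are Lemma 3 and (4). For the lower bound, let $(\mathbf R,\mathbf D')$ satisfy (1) and (2) with $p_q\in\mathcal S_{\rm sp}$, and put $\epsilon=D_1'+D_2'$. If $I(U,V;X_1,X_2|Q)>3m$, then $R_1+R_2>3m$. Otherwise, take $A$ and $B$ from Lemma 5.

Let $\tilde A$ and $\tilde B$ be conditionally independent given $(U,V,Q)$, with the same conditional marginals as $A$ and $B$. By the two Markov chains defining $\mathcal S_{\rm TH}$, these marginals have the forms $p(a|u,q)$ and $p(b|v,q)$. Also,
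$$I(C;\tilde A|Q,\Theta)=I(C;A|Q,\Theta)\le I(C;X_1|Q,\Theta)\le3m.$$
Lemma 6 with $W=Q$ gives $E|\tilde A^*\cap\tilde B|\le\frac52\delta$.

Now fix $(u,v,q)$. Then $A^*$ is a function of $X_1$, and $B$ is a function of $X_2$. By the spectral condition and Lemma 2, their conditional maximal correlation is at most $1/m$. Applying (11) and averaging,
$$E|A^*\cap B|\le E|\tilde A^*\cap\tilde B|+K/m\le3\delta.$$
By (9), $R_1+R_2\ge3m(1-\epsilon)-40m^{5/6}$. Letting $\epsilon\to0$ proves the bound on the closure at $\mathbf D=\mathbf 0$. ∎

## IV. The Cost of Single-Letterization

Next we take $\mathcal A$ to be the set of constant vectors. The pair $(\xi,T)$ in (5) is then a many-input version of the Popescu–Rohrlich box [13].

Anantharam and Borkar [14] showed that the sets of channels $\mathcal S_{\rm cr}$ and $\mathcal S_{\rm TH}$ can differ. Wagner and Anantharam [5] note that this difference plays no part in their examples. The first part of the next theorem shows that it affects the rate region. The second part shows how much the spectral relaxation can lose.

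**Theorem 5.** Let $\mathcal A$ be the set of constant vectors, and let $\mathbf D=\mathbf 0$.

1. We have $s_{\rm TH}\le2m+8\log m$ and $s_{\rm cr}\ge3m-40m^{5/6}$.
2. Let $1/m\le\lambda\le1$. Append to $U$ and $V$, respectively, uniform bits $U_0$ and $V_0$ with correlation coefficient $\lambda$. Take this pair to be independent of $(U,V)$ and ignored by the distortion measures. The enlarged source has maximal correlation $\lambda$ and satisfies
$$s_{\rm sp}\le(3-\lambda^2)m+9\log m,\qquad s_{\rm ml}\ge3m-40m^{5/6}.$$

*Proof.* 1) The upper bound follows from (6). For the lower bound, take $p_q\in\mathcal S_{\rm cr}$. As before, we may assume $I(U,V;X_1,X_2|Q)\le3m$ and take $A,B$ from Lemma 5.

Let $W$ consist of $Q$ and the common randomness. Then $A$ and $B$ have the product form required in Lemma 6. Since $|\mathcal A|=m^3$,
$$I(C;A|W,\Theta)\le H(A)\le K\log(m^3+1)\le3m.$$
Lemma 6 and (9) give the claim as $\epsilon\to0$.

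2) The maximal correlation is $\lambda$ by Lemma 2. Given channels in $\mathcal S_{\rm cr}$ for the enlarged source, move $(U_0,V_0)$ into $Q$. This produces channels in $\mathcal S_{\rm cr}$ for the original source. The distortions are unchanged, and no right side of (1) increases. The lower bound therefore follows from part 1 and Theorem 1.

For the upper bound, put $\eta=1-\lambda^2+m^{-2}$. Start from (5) and toss an independent coin. Let $X_1'=(1,\hat u_0(U))$ with probability $\eta$, and $X_1'=(0,X_1)$ otherwise. The channel to $(X_1',X_2)$ lies in $\mathcal S_{\rm TH}$, allows zero distortion, and does not involve the appended bits.

Since $U\to V\to X_2$, Lemma 2 gives $\rho(\hat u_0(U);X_2)\le1/m$. Conditioned on $U$, on $V$, or on both, these two variables are independent. Under each of the four laws in the definition of $\mathcal S_{\rm sp}$, any $g(X_2)$ with zero mean and variance at most one therefore satisfies
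$$E\big[(E[g(X_2)|X_1'])^2\big]\le1-\eta+\eta/m^2\le\lambda^2.$$
Thus the channel lies in $\mathcal S_{\rm sp}$ for the enlarged source. The constraints (1) are met by
$$R_1=I(U,V;X_1'|X_2)\le(1+\eta)m+3\log m,\qquad R_2=H(X_2)=m+5\log m.$$
Their sum is at most $(3-\lambda^2)m+9\log m$. ∎

## V. The Reverse Gap and the Worst-Case Ratios

A simpler source favors the Wagner–Anantharam bound. Again let $k=m^2$. Draw $m$-bit strings $M_1,\dots,M_k$, bits $C_1,\dots,C_k$, and an index $J\in\{1,\dots,k\}$, all independently and uniformly. Put
$$U=(M_j,C_j)_{j=1}^k,\qquad V=(J,M_J).$$
For $\hat u=(j,\mu,c)$, let $d_1=0$ if $(\mu,c)=(M_j,C_j)$, and $d_1=1$ otherwise. Let $d_2$ be the Hamming distortion.

**Theorem 6.** For this source, $(1,\ m+2\log m+2)\in\mathcal R_{\rm ml}(\mathbf 0)$. On the other hand, every point of $\mathcal R_{\rm WA}(\mathbf 0)$ satisfies
$$R_1\ge m-2\sqrt m-1,\qquad R_1+R_2\ge2m-2\sqrt m-1.$$

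*Proof.* Let $X_1$ be a uniform bit independent of the source, and let $X_2=(V,X_1\oplus C_J)$. This channel lies in $\mathcal S_{\rm TH}$ and allows zero distortion. It satisfies (1) with $\mathbf R=(1,m+2\log m+1)$. Theorem 3 gives the first claim.

For the second, take $S=V$ in (3), and suppose $Ed_1+Ed_2\le\epsilon$. Put $Y=(X_1,W,Q)$ and $r=I(U;Y|V)$. Then
$$R_1\ge r,\qquad R_1+R_2\ge I(V;\hat V)+r.$$
We also have $Y\to U\to V$ and $U\to(V,Y)\to\hat U$.

Suppose $r\le m$. Since $J$ is independent of $(U,Y)$,
$$I(U;Y)=I(M_J;Y|J)+r\le2m.$$
The pairs $(M_j,C_j)$ are independent, and $C_J$ is independent of $V$. Hence
$$I(C_J;\hat U,V)\le I(C_J;Y|V)=\frac1k\sum_jI(C_j;Y|M_j)\le\frac{I(U;Y)}k\le\frac2m.$$

Write $\hat U=(\hat J,\hat M,\hat C)$. The event $\{\hat J=J,\ \hat C\ne C_J\}$ has probability at most $\epsilon$. If $C_J$ were independent of $(\hat U,V)$, its probability would be $\frac12\Pr(\hat J=J)$. Pinsker's inequality therefore gives
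$$\Pr(\hat J=J)\le2\epsilon+2/\sqrt m.$$
Given $V$, each $M_j$ with $j\ne J$ is uniform. By (8),
$$r\ge I(U;\hat U|V)\ge m\Pr(\hat J\ne J,\ d_1=0)-1\ge m(1-3\epsilon)-2\sqrt m-1.$$
This lower bound on $r$ is trivial when $r>m$. As $\epsilon\to0$, Fano's inequality gives $I(V;\hat V)\to H(V)\ge m$, and both claims follow. ∎

In particular, there is no universal constant $c$ with $c\,\mathcal R_{\rm ml}\subseteq\mathcal R$. For sum rates, the preceding theorems combine into our main result.

**Theorem 7.** Take suprema over all finite-alphabet sources, distortion measures $d_1(u,\hat u)$ and $d_2(v,\hat v)$, and levels $\mathbf D$ with $0<s_{\rm TH}<\infty$. Then
$$
\sup\frac{s_{\rm sp}}{s_{\rm WA}}
=\sup\frac{s_{\rm ml}}{s_{\rm WA}}
=\sup\frac{s_{\rm sp}}{s_{\rm TH}}
=\sup\frac{s_{\rm cr}}{s_{\rm TH}}
=\sup\frac{s_{\rm ml}}{s_{\rm sp}}
=\frac32,
$$
and
$$\sup\frac{s_{\rm WA}}{s_{\rm ml}}=\sup\frac{s}{s_{\rm ml}}=2.$$

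*Proof.* In the first line, every numerator is at most $s_{\rm ml}$ and every denominator is at least $s_{\rm TH}$. Theorem 3 therefore bounds each ratio by $3/2$. As $m\to\infty$, the first three ratios approach $3/2$ by Theorem 4, and the fourth does so by Theorem 5, part 1. The fifth does so by Theorem 5, part 2, with $\lambda=1-1/m$.

For the second line, (1) implies that $I(U;\hat U)$ and $I(V;\hat V)$ are each at most $R_1+R_2$. Coding the sources separately gives
$$s_{\rm WA}\le s\le2s_{\rm TH}\le2s_{\rm ml}.$$
By Theorem 6, both ratios approach $2$ as $m\to\infty$. ∎

## VI. Conclusion

Neither the Kang–Ulukus bounds nor the Wagner–Anantharam bound subsumes the other. The spectral condition can raise the Wagner–Anantharam sum rate by a factor approaching $3/2$, and within the rate expressions (1) no consequence of the $n$-letter Markov chain can give a larger factor. On other sources, the spectral relaxation loses a factor approaching $3/2$, or the $n$-letter bound itself misses the true sum rate by a factor approaching $2$.

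Our examples have very large alphabets, lack full support, and admit many zero-distortion reconstructions. They therefore lie outside the class for which [6] proves the Wagner–Anantharam bound tight at low distortions. We have not determined whether the spectral bound can also improve on it for binary sources under Hamming distortion.
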